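# Sharp growth conditions for explicit golden ratio algorithms for solving equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The explicit golden ratio algorithm (EGRA) of Hieu, Strodiot and Muu solves pseudomonotone equilibrium problems under a global Lipschitz-type condition. Its stepsize rule has a parameter $\mu\in(0,\varphi/2)$, where $\varphi$ is the golden ratio. We determine how far the global condition can be relaxed. Suppose that the Lipschitz-type constant on the ball of radius $R$ is at most $L(R)$, where $L$ is positive and nondecreasing. First we give a necessary and sufficient condition on $L$ for EGRA to converge, from all initial data, on all solvable finite dimensional problems satisfying the other standard assumptions. For $L(R)=\exp(A\sqrt{\log R})$ the condition is $A^2<8\log(2/\mu)$, so no positive power of $R$ is allowed. Next we consider all deterministic stepsize rules for the same iteration that, like EGRA, evaluate the bifunction only with an earlier iterate as first argument and keep the stepsize lower bound of EGRA. All of them can diverge when $L(R)=(1+R)\exp(A\sqrt{\log R})$ with $A^2\ge 8\log(1/\mu)$. For $\mu<1/12$, a rule using two more bifunction values per iteration converges for every smaller $A$. The counterexamples are strongly convex minimization problems on the real line.

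## 1 Introduction

We study linesearch-free methods for the equilibrium problem (shortly, EP) of Blum, Muu and Oettli [3, 11], a model that includes convex minimization, variational inequalities and Nash equilibria. Proximal-like methods for this problem usually rely on the Lipschitz-type condition of Mastroeni [10], imposed on the whole feasible set. A linesearch removes the condition at the price of an inner loop [14]. On an unbounded set the global condition is restrictive. It already fails for the variational inequality describing the minimization of $x^2/2+x^4/4$.

The golden ratio algorithm is due to Malitsky [9], and Vinh [17] extended it to problem (EP). Hieu, Strodiot and Muu [6] then proposed the explicit golden ratio algorithm (EGRA). It solves one convex program per iteration and updates its stepsize from three values of the bifunction, using a parameter $\mu\in(0,\varphi/2)$ with $\varphi=(1+\sqrt5)/2$. They proved convergence for pseudomonotone bifunctions and $R$-linear convergence for strongly pseudomonotone ones. Yin, Liu and Yang [18] later allowed nonmonotone stepsizes. In both papers the Lipschitz-type constants may be unknown, but they must exist globally.

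More is known for monotone variational inequalities. The adaptive golden ratio algorithms of [1, 9] need only a locally Lipschitz operator $F$. So do the recent methods of Soe, Tam and Vetrivel [15] and of Ou, Themelis and Latafat [13]. These methods, like the one in [5], compute $\|F(x_n)-F(x_{n-1})\|$ before they step from $x_n$. A general bifunction $f$ comes with no such operator, and EGRA fixes the stepsize at $x_n$ without examining $f(x_n,\cdot)$. It is natural to ask whether a Lipschitz-type condition on bounded sets is still enough for EGRA and, if not, how fast the constant $L(R)$ on the ball of radius $R$ may grow. To our knowledge, neither question has been answered.

In this paper we answer both, for solvable finite dimensional problems satisfying the other assumptions of [6]. Theorem 1 shows that, for any positive nondecreasing $L$, EGRA fails on some problem of the corresponding class if and only if there is a sequence $R_j\to\infty$ with
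$$R_{j+1}=O\big((\mu/2)^jL(R_j)R_j\big).$$
When no such sequence exists, both convergence theorems of [6] remain valid. For the functions given for large $R$ by
$$\log L(R)=\sqrt{8\log(2/\mu)\,\log R}\;\Big(1-\frac{\nu}{(\log\log R)^2}\Big),$$
convergence on the whole class holds exactly when $\nu>1/2$.

We then ask what a better stepsize rule could achieve. We allow any deterministic rule that chooses the stepsize at $x_n$ from the functions $f(x_i,\cdot)$, $i<n$, and that keeps the stepsize lower bound of EGRA on globally Lipschitz-type problems. Theorem 2 shows that all these rules meet an obstruction of the same form, with $L(R)/(1+R)$ in place of $L(R)$ and $\mu$ in place of $\mu/2$. Here $L(R)/(1+R)$ is assumed nondecreasing. For $\mu<1/12$, Theorem 3 gives a rule that converges whenever this obstruction is absent. In particular, for $L(R)=(1+R)^p$ with $p\ge0$, EGRA tolerates only $p=0$, the new rule tolerates every $p\le1$, and no rule of the class tolerates $p>1$.

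Several tools come from earlier work. The energy inequality (10) is that of [6, 9]. Divergence through growing oscillations is familiar for explicit Euler schemes [8], and the interpolation argument in Theorem 2 follows the method of oracle lower bounds [12]. Lemma 3 uses the potential method of amortized analysis [16]. Proposition 1 adapts the Riccati argument behind the Kneser–Hille oscillation criteria [7], and its constant $\sqrt8$ also occurs in Filippov's condition for Liénard equations [4].

Sect. 2 contains the assumptions and two lemmas on real sequences. Sect. 3 treats EGRA, and Sect. 4 treats general stepsize rules. Two explicit examples are given in Sect. 5.

## 2 Preliminaries

Let $C\subset\mathbb R^m$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$. We consider the problem
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C. \tag{EP}$$
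The bifunction is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *strongly pseudomonotone* if, for some $\gamma>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. Put
$$\Delta(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$

A *growth function* is a nondecreasing function $L:[0,\infty)\to(0,\infty)$. We denote by $\mathcal P(L)$ the class of problems (EP), in all finite dimensions, that satisfy the following assumptions.

(A1) $f$ is pseudomonotone and $f(x,x)=0$ for all $x\in C$.

(A2) For every $R\ge0$ and all $x,y,z\in C$ of norm at most $R$,
$$\Delta(x,y,z)\le\tfrac12L(R)\big(\|x-y\|^2+\|y-z\|^2\big). \tag{1}$$

(A3) Each $f(\cdot,y)$ is upper semicontinuous.

(A4) Each $f(x,\cdot)$ is convex and subdifferentiable on $C$.

(A5) Problem (EP) has a solution.

The setting of [6], with Lipschitz-type constants $c_1,c_2$, corresponds to $L\equiv2\max\{c_1,c_2\}$. We say that an algorithm *converges on* $\mathcal P(L)$ if its iterates converge to a solution for every problem of this class and all initial data.

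For a lower semicontinuous convex $g:C\to\mathbb R$ and $\lambda>0$, let $\operatorname{prox}_{\lambda g}(z)$ be the minimizer of $\lambda g+\frac12\|\cdot-z\|^2$ on $C$.

**Lemma 1** [2, Proposition 12.26] *If $p=\operatorname{prox}_{\lambda g}(z)$, then $\lambda(g(y)-g(p))\ge\langle p-z,p-y\rangle$ for all $y\in C$.*

Our results are expressed through the following notion. Logarithms are natural.

**Definition 1** Let $q\in(0,1)$. A growth function $H$ is *$q$-explosive* if there are positive numbers $R_j\to\infty$ such that
$$\sup_{j\ge0}\frac{R_{j+1}}{q^jH(R_j)R_j}<\infty. \tag{2}$$

**Remark 1** Constant functions are not $q$-explosive. If $H_1$ is $q$-explosive and $H_1(R)\le cH_2(cR)$ for some $c>0$ and all large $R$, then the growth function $H_2$ is $q$-explosive: replace $R_j$ by $cR_j$.

The first of our two lemmas improves the sequence in (2). It will be used to construct divergent runs.

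**Lemma 2** *Let $H$ be $q$-explosive and let $t_0>0$. Then there are $t\in(0,t_0]$ and positive numbers $R_j$ such that*
$$\Gamma_j:=\frac{R_{j+1}}{R_j}=t\,q^jH(R_j)\quad(j\ge0),\qquad \sum_{j\ge0}\frac1{\Gamma_j}\le\frac14. \tag{3}$$
*In particular, $R_j$ increases to infinity.*

*Proof* Put $a=\log(1/q)$ and $\ell(u)=\log H(e^u)$. By (2), there are $b\in\mathbb R$ and $w_j\to\infty$ with $w_{j+1}\le w_j+\ell(w_j)-aj+b$. Define
$$v_0=w_0,\qquad v_{j+1}=v_j+\ell(v_j)-aj+b+1.$$
Since $\ell$ is nondecreasing, $v_j\ge w_j$ for all $j$. Let $k_j$ be the largest integer $k\ge0$ with $w_{j+k}\le v_j$, and put $g_j=v_j-w_{j+k_j}\ge0$. With $i=j+k_j$ we have
$$v_{j+1}-v_j\ge\ell(w_i)-aj+b+1\ge w_{i+1}-w_i+ak_j+1. \tag{4}$$

By (4), $v_{j+1}\ge w_{i+1}+g_j+1$. Hence either $k_{j+1}>k_j$, or $k_{j+1}=k_j$ and $g_{j+1}\ge g_j+1$. The pairs $(k_j,\lfloor g_j\rfloor)$ are therefore distinct.

The maximality of $k_j$ gives $w_{i+1}-w_i>g_j$, so (4) also yields $v_{j+1}-v_j>g_j+ak_j$. Consequently,
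$$\sum_{j\ge0}e^{-(v_{j+1}-v_j)}\le\sum_{k=0}^\infty\sum_{g=0}^\infty e^{-ak-g}<\infty.$$
Take $R_j=e^{v_{J+j}}$ and $t=e^{b+1}q^J$ with $J$ large. ∎

The second lemma goes in the opposite direction. It will be applied with $N_n$ measuring the size of the iterates and with $Y_n$ built from the stepsize.

**Lemma 3** *Let $q\in(0,1)$ and let $H$ be a growth function. Let $\{N_n\}_{n\ge1}$ be positive and unbounded, and let $\{Y_n\}_{n\ge1}$ be positive and nonincreasing. Put $G_n=N_{n+1}/N_n$ and $N_n^*=\max_{1\le i\le n}N_i$. Assume that, for some $\vartheta\in(0,1)$ and $K>0$,*

(a) *$Y_{n+1}/Y_n\le\min\{\vartheta,\ q(1+K/G_n)\}$ whenever $G_n>1$;*

(b) *$G_n\le KY_nH(N_n^*)$ whenever $N_{n+1}>N_n^*$.*

*Then $H$ is $q$-explosive.*

*Proof* We may assume $\vartheta>q$. Put $a=\log(1/q)$, $a_0=\log(\vartheta/q)\in(0,a)$, $h_n=\log G_n$ and $\sigma_n=\log(Y_n/Y_{n+1})\ge0$. Choose $\tau\in(0,1)$ so small that $a_1:=a_0^{1-\tau}K^\tau<a$. By (a),
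$$a-\sigma_n\le\min\{a_0,Ke^{-h_n}\}\le a_1e^{-\tau h_n}\qquad\text{whenever } h_n>0. \tag{5}$$

Define $B>0$ by $a(1-e^{-\tau B})=a_1$. Starting from $g_1=0$, call $n$ a *crossing* if $h_n>g_n$, and set
$$g_{n+1}=\begin{cases}g_n+B&\text{if } n\text{ is a crossing},\\ g_n-h_n&\text{otherwise.}\end{cases}$$
Then $g_n\ge0$. The numbers $M_n=e^{g_n}N_n$ satisfy $M_{n+1}=e^BG_nM_n$ at a crossing and $M_{n+1}=M_n$ otherwise. Thus $\{M_n\}$ is nondecreasing and $M_n\ge N_n^*$. At a crossing, $N_{n+1}>M_n\ge N_n^*$. Since $\{N_n\}$ is unbounded, there are infinitely many crossings $n_0<n_1<\cdots$.

Let $\Phi_n=ae^{-\tau g_n}\in(0,a]$. We claim that
$$\sigma_n\ge\Phi_{n+1}-\Phi_n+\begin{cases}a&\text{if } n\text{ is a crossing},\\0&\text{otherwise.}\end{cases} \tag{6}$$
At a crossing, (5) gives $\Phi_n-\Phi_{n+1}=a_1e^{-\tau g_n}\ge a_1e^{-\tau h_n}\ge a-\sigma_n$. If $0<h_n\le g_n$, then (5) gives
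$$\Phi_{n+1}-\Phi_n=\Phi_{n+1}(1-e^{-\tau h_n})\le a-a_1e^{-\tau h_n}\le\sigma_n.$$
If $h_n\le0$, then $\Phi_{n+1}\le\Phi_n$. This proves (6).

Summing (6) over $1\le n<n_j$, we obtain $Y_{n_j}\le q^{j-1}Y_1$. The numbers $R_j=M_{n_j}$ tend to infinity, and (b) yields
$$R_{j+1}=e^BG_{n_j}R_j\le e^BKY_1\,q^{j-1}H(R_j)R_j.$$
Hence (2) holds. ∎

## 3 Explicit Golden Ratio Algorithm

In this section we find all growth functions for which EGRA converges. Write
$$\Lambda(x,y,z)=\frac{\|x-y\|^2+\|y-z\|^2}{2\Delta(x,y,z)}\quad\text{if }\Delta(x,y,z)>0,$$
and $\Lambda(x,y,z)=+\infty$ otherwise. The algorithm of [6] is the following.

---

**Algorithm 1** (EGRA)

**Initialization:** Take $\bar x_{-1}\in\mathbb R^m$, $x_{-1},x_0\in C$, $\lambda_0>0$ and $\mu\in(0,\varphi/2)$.

**Iterative Steps:** For $n\ge0$, compute
$$\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}{\varphi},\qquad x_{n+1}=\operatorname{prox}_{\lambda_nf(x_n,\cdot)}(\bar x_n), \tag{7}$$
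$$\lambda_{n+1}=\min\{\lambda_n,\ \mu\Lambda(x_{n-1},x_n,x_{n+1})\}. \tag{8}$$

---

**Remark 2** On a problem of $\mathcal P(L)$, the stepsizes have two properties:

(S1) $0<\lambda_{n+1}\le\min\{\lambda_n,\mu\Lambda(x_{n-1},x_n,x_{n+1})\}$;

(S2) $\lambda_{n+1}\ge\min\{\lambda_n,\mu/L(R)\}$ if $x_{n-1},x_n,x_{n+1}$ have norm at most $R$.

### 3.1 Basic estimates

Throughout this subsection the problem belongs to $\mathcal P(L)$, $\mu\in(0,\varphi/2)$, and the iterates are generated by (7) with any stepsizes satisfying (S1) and (S2). Put
$$d_n=x_{n+1}-x_n,\qquad e_n=x_n-\bar x_n,\qquad \theta_n=\frac{\lambda_n}{\lambda_{n-1}}\in(0,1],\qquad \omega_n=\frac{\mu}{\theta_{n+1}}.$$
From (7) and $\varphi^2=\varphi+1$ we get
$$x_{n+1}-\bar x_n=d_n+e_n=\varphi e_{n+1},\qquad \bar x_{n+1}=\bar x_n+\varphi^{-2}(d_n+e_n). \tag{9}$$
We also set $Q_n=\|d_n\|^2+\|e_n\|^2+2(1-\theta_n)\langle d_n,e_n\rangle\ge0$.

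**Lemma 4** *Let $n\ge1$.*

(i) *For every $y\in C$,*
$$\varphi^2\|\bar x_{n+1}-y\|^2+\varphi Q_n\le\varphi^2\|\bar x_n-y\|^2+\omega_n\big(\|d_{n-1}\|^2+\|d_n\|^2\big)+2\lambda_nf(x_n,y). \tag{10}$$

(ii) *For every $t\in[0,1]$,*
$$\lambda_n\Delta(x_{n-1},x_n,x_n+td_n)\ge t\|d_n\|\big(\|d_n\|-\|e_n\|\big). \tag{11}$$

(iii) *If $0$ solves (EP), $\rho>0$ and $\|x_n\|,\|\bar x_n\|\le\rho$, then*
$$\|x_{n+1}\|\le\big(1+\tfrac52\lambda_nL(\rho)\big)\rho. \tag{12}$$

*Proof* Lemma 1 at steps $n$ and $n-1$, together with (9), gives for all $y,z\in C$
$$\lambda_n\big(f(x_n,y)-f(x_n,x_{n+1})\big)\ge\langle d_n+e_n,x_{n+1}-y\rangle, \tag{13}$$
$$\lambda_n\big(f(x_{n-1},z)-f(x_{n-1},x_n)\big)\ge\varphi\theta_n\langle e_n,x_n-z\rangle. \tag{14}$$

(i) Put $v=d_n+e_n$. Adding (13) and (14) with $z=x_{n+1}$, we obtain
$$2\lambda_nf(x_n,y)+2\lambda_n\Delta(x_{n-1},x_n,x_{n+1})\ge2\langle v,\bar x_n-y\rangle+2\|v\|^2-2\varphi\theta_n\langle d_n,e_n\rangle.$$
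By (9),
$$2\langle v,\bar x_n-y\rangle=\varphi^2\big(\|\bar x_{n+1}-y\|^2-\|\bar x_n-y\|^2\big)-\varphi^{-2}\|v\|^2.$$
Now (10) follows from (S1) and the identities $2-\varphi^{-2}=\varphi$ and $Q_n=\|v\|^2-2\theta_n\langle d_n,e_n\rangle$.

(ii) Convexity and (13) with $y=x_n$ give
$$-\lambda_nf(x_n,x_n+td_n)\ge-t\lambda_nf(x_n,x_{n+1})\ge t\langle d_n+e_n,d_n\rangle.$$
Add (14) with $z=x_n+td_n$ and use $|1-\varphi\theta_n|\le1$.

(iii) We may assume $\|x_{n+1}\|>\rho$. Put $t=\rho/\|x_{n+1}\|$ and $z=tx_{n+1}\in C$. Pseudomonotonicity gives $f(z,0)\le0$. By convexity and (1),
$$t\big(f(x_n,0)-f(x_n,x_{n+1})\big)\le f(x_n,0)-f(x_n,z)\le\Delta(x_n,z,0)\le\tfrac52L(\rho)\rho^2.$$
Thus (13) with $y=0$ gives $\langle x_{n+1}-\bar x_n,x_{n+1}\rangle\le\frac52\lambda_nL(\rho)\rho\|x_{n+1}\|$, which implies (12). ∎

We need an energy that does not increase at step $n$ when $\theta_{n+1}$ is close to $1$, whatever the value of $\theta_n$. For a solution $x^*$ and $n\ge1$, put
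$$\delta=\frac{\varphi-2\mu}{8},\qquad \beta_n=\delta+\frac{\varphi^2(1-\theta_n)^2}{\delta},$$
$$V_n=\varphi^2\|\bar x_n-x^*\|^2+\frac\varphi2\|d_{n-1}\|^2+\beta_n\|e_n\|^2.$$
Note that $\delta\le\beta_n\le\delta+\varphi^2/\delta$.

**Lemma 5** (i) *There is $\vartheta\in(0,1)$, depending only on $\mu$, such that $\theta_{n+1}\ge\vartheta$ implies*
$$V_{n+1}\le V_n-3\delta\|d_{n-1}\|^2-\varphi\|e_n\|^2+2\lambda_nf(x_n,x^*)\le V_n. \tag{15}$$

(ii) *If $\{x_n\}$ is bounded, then it converges to a solution. The convergence is $R$-linear if $f$ is strongly pseudomonotone.*

*Proof* (i) Since $\varphi^2>2$, we can choose $\vartheta$ so that $\theta_{n+1}\ge\vartheta$ implies $\omega_n\le\mu+\delta$ and $\beta_{n+1}\le\varphi^2\delta/2$. By (9), we then have
$$\beta_{n+1}\|e_{n+1}\|^2\le\delta\big(\|d_n\|^2+\|e_n\|^2\big).$$
Young's inequality gives
$$\varphi Q_n\ge(\varphi-\delta)\|d_n\|^2+(\varphi+\delta-\beta_n)\|e_n\|^2.$$
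Combining these estimates with (10) for $y=x^*$, and using $\mu=\varphi/2-4\delta$, we find
$$V_{n+1}-V_n\le-\delta\|d_n\|^2-3\delta\|d_{n-1}\|^2-\varphi\|e_n\|^2+2\lambda_nf(x_n,x^*).$$
Since $f(x_n,x^*)\le0$, this proves (15).

(ii) By (S1) and (S2), $\lambda_n$ decreases to a positive limit. Hence $\theta_n\to1$, and (15) holds for all large $n$. It follows that $V_n$ converges, $d_n\to0$ and $e_n\to0$. So $\|x_n-x^*\|$ converges for each solution $x^*$.

By (9) and (10), $\liminf_nf(x_n,y)\ge0$ for every $y\in C$. By (A3), any cluster point $p$ of $\{x_n\}$ is then a solution. Taking $x^*=p$ shows that $x_n\to p$.

If $f$ is strongly pseudomonotone, then $f(x_n,p)\le-\gamma\|x_n-p\|^2$. Moreover, $V_n$ is at most a constant times $\|x_n-p\|^2+\|e_n\|^2+\|d_{n-1}\|^2$. Therefore (15) gives $V_{n+1}\le cV_n$ for some $c\in(0,1)$ and all large $n$. Since $\|x_n-p\|^2=O(V_n)$, the convergence is $R$-linear. ∎

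### 3.2 The convergence of EGRA

To each growth function $L$ we attach the test problem
$$C=\mathbb R,\qquad f(x,y)=F(x)(y-x),\qquad F(x)=\int_0^xL(|s|)\,ds. \tag{$P_L$}$$
The function $F$ is odd, convex on $[0,\infty)$, strongly monotone with modulus $L(0)$, and $L(R)$-Lipschitz on $[-R,R]$. Since $\Delta(x,y,z)=(F(x)-F(y))(z-y)$, problem $(P_L)$ belongs to $\mathcal P(L)$. It describes the minimization of a strongly convex function with minimizer $0$. By the *run from* $x_0$ we mean the run with $\bar x_{-1}=x_{-1}=x_0$.

**Theorem 1** *Let $\mu\in(0,\varphi/2)$ and let $L$ be a growth function.*

(i) *If $L$ is not $(\mu/2)$-explosive, then EGRA converges on $\mathcal P(L)$. The convergence is $R$-linear on the strongly pseudomonotone problems of this class.*

(ii) *If $L$ is $(\mu/2)$-explosive, then for every $\lambda_0>0$ and all sufficiently large $|x_0|$, the run of EGRA from $x_0$ on $(P_L)$ satisfies $|x_n|\to\infty$.*

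*Proof* Put $q=\mu/2$.

(i) Translate a solution $x^*$ to the origin. This replaces $L(R)$ by $L(R+\|x^*\|)$, which is still not $q$-explosive by Remark 1. So we may take $x^*=0$.

By Lemma 5(ii), it suffices to show that $\{x_n\}$ is bounded. Suppose it is not, and put
$$N_n=2\sqrt{V_n/\delta},\qquad Y_n=\lambda_n\qquad(n\ge1).$$
The vectors $x_n,\bar x_n,e_n,d_{n-1}$ have norm at most $N_n$, so $\{N_n\}$ is unbounded. Also $N_n>0$, because otherwise (12) with $\rho\downarrow0$ would make all later iterates zero. We verify the hypotheses of Lemma 3 with $H=L$.

By (9) and the boundedness of $\{\beta_n\}$, there is $K_1>0$ such that
$$N_{n+1}\le K_1(N_n+\|d_n\|). \tag{16}$$
Let $G_n>1$. Lemma 5(i) gives $\theta_{n+1}<\vartheta$. If $G_n\ge4K_1$, then (16) gives $\xi:=N_n/\|d_n\|\le2K_1/G_n\le\frac12$. In this case (S1) and (11) with $t=1$ yield
$$\theta_{n+1}\le q\,\frac{\|d_{n-1}\|^2+\|d_n\|^2}{\|d_n\|(\|d_n\|-\|e_n\|)}\le q\,\frac{1+\xi^2}{1-\xi}\le q(1+3\xi)\le q\Big(1+\frac{6K_1}{G_n}\Big).$$
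If $G_n<4K_1$, then $\theta_{n+1}\le1\le q(1+K/G_n)$ for any $K\ge4K_1/q$. Thus (a) holds for large $K$.

Next, (S2) gives $\lambda_n\ge\min\{\lambda_2,\mu/L(N_n^*)\}$ for all $n\ge1$. Hence
$$\lambda_nL(N_n^*)\ge K_2:=\min\{\lambda_2L(0),\mu\}>0. \tag{17}$$
From (16), (12) with $\rho=N_n$, and (17), we obtain
$$G_n\le K_1\big(3+\tfrac52\lambda_nL(N_n)\big)\le K_1\big(3/K_2+\tfrac52\big)\lambda_nL(N_n^*).$$
So (b) holds as well. By Lemma 3, $L$ is $q$-explosive, a contradiction.

(ii) For $x_n\ne0$, iteration (7) on $(P_L)$ reads $x_{n+1}=\bar x_n-\lambda_nS_nx_n$, where
$$S_n=\frac{F(x_n)}{x_n}\ge\frac12L\Big(\frac{|x_n|}{2}\Big). \tag{18}$$
Suppose that $|\bar x_n|\le|x_n|$ and $\lambda_nS_n\ge2\Gamma$ for some $\Gamma\ge1$. Then
$$x_nx_{n+1}<0,\qquad |x_{n+1}|\ge(\lambda_nS_n-1)|x_n|\ge\Gamma|x_n|,\qquad |\bar x_{n+1}|\le|x_{n+1}|. \tag{19}$$
The last inequality holds because $\bar x_{n+1}$ is a convex combination of $\bar x_n$ and $x_{n+1}$.

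Take $R_j$ and $\Gamma_j$ from Lemma 2 with $H=L$ and $t_0=\lambda_0/8$, and let $|x_0|\ge2R_0$. We prove by induction that
$$|\bar x_n|\le|x_n|,\qquad |x_n|\ge2R_n,\qquad \lambda_n\ge\lambda_0q^n\prod_{j=0}^{n-1}\Big(1-\frac2{\Gamma_j}\Big). \tag{20}$$
This is clear for $n=0$. Assume it for $n$. By (3) the product is at least $\frac12$, so (18) gives
$$\lambda_nS_n\ge\tfrac14\lambda_0q^nL(R_n)\ge2\Gamma_n.$$
Now (19) with $\Gamma=\Gamma_n$ proves the first two inequalities for $n+1$. It also gives $|e_n|/|d_n|\le2|x_n|/|x_{n+1}|\le2/\Gamma_n$.

It remains to bound $\lambda_{n+1}$. For $n=0$ we have $\lambda_1=\lambda_0$, since $x_{-1}=x_0$. For $n\ge1$ we have $\lambda_nF(x_n)=-(d_n+e_n)$ and $\lambda_{n-1}F(x_{n-1})=-\varphi e_n$. Therefore
$$\lambda_n\Delta(x_{n-1},x_n,x_{n+1})=d_n^2+(1-\varphi\theta_n)e_nd_n\le d_n^2\Big(1+\frac2{\Gamma_n}\Big).$$
By (8), $\lambda_{n+1}\ge q\lambda_n/(1+2/\Gamma_n)\ge q\lambda_n(1-2/\Gamma_n)$. This completes the induction, and (20) gives $|x_n|\to\infty$. ∎

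### 3.3 The critical growth for EGRA

We now evaluate the criterion of Theorem 1.

**Proposition 1** *Let $q\in(0,1)$, let $a=\log(1/q)$, and let $H$ be a growth function.*

(i) *Suppose that, for some $\nu\in\mathbb R$ and all large $R$,*
$$\log H(R)=\sqrt{8a\log R}\;\Big(1-\frac{\nu}{(\log\log R)^2}\Big). \tag{21}$$
*Then $H$ is $q$-explosive if and only if $\nu\le\frac12$.*

(ii) *If $H(R)=\exp(A\sqrt{\log R})$ for large $R$, with $A\ge0$, then $H$ is $q$-explosive if and only if $A^2\ge8a$.*

(iii) *If $\liminf_{R\to\infty}\log H(R)/\sqrt{\log R}<\sqrt{2a}$, then $H$ is not $q$-explosive. There is a $q$-explosive function for which this lower limit equals $\sqrt{2a}$.*

*Proof* Put $\ell(u)=\log H(e^u)$. If $H$ is $q$-explosive, Lemma 2 provides $b\in\mathbb R$ and $w_j\to\infty$ with
$$0<w_{j+1}-w_j=\ell(w_j)-aj+b. \tag{22}$$

(i) Suppose that $\nu>\frac12$ and that (22) holds. For large $j$, write $w_j=\frac a2v_j^2$ with $v_j>0$, and put $\varepsilon_j=\nu/\log^2w_j$. Then
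$$0<v_{j+1}^2-v_j^2=4v_j(1-\varepsilon_j)-2j+2b/a.$$
Hence $j\le2v_j+O(1)$ and $v_{j+1}-v_j=O(1)$. Dividing by $2v_j$, we get
$$v_{j+1}-v_j=2-2\varepsilon_j-j/v_j+O(1/j).$$
With $v_j=j(1+y_j)$, this becomes
$$(j+1)(y_j-y_{j+1})=\frac{y_j^2}{1+y_j}+2\varepsilon_j+O(1/j). \tag{23}$$

We have $\liminf y_j\ge-\frac12$, and (23) gives $y_{j+1}\le y_j+O(j^{-2})$. So $\{y_j\}$ is bounded and $\log w_j\sim2\log j$. The last two terms of (23) therefore add up to $(\nu/2+o(1))/\log^2j$. It follows that $y_j$ is eventually strictly decreasing and that $\sum y_j^2/j<\infty$. Thus $y_j\to0$, and $y_j>0$ for large $j$.

By (23), $1/y_{j+1}-1/y_j\ge(1-o(1))/j$. Hence $\zeta:=\liminf y_j\log j$ lies in $[0,1]$. Divide (23) by $j+1$ and sum over a tail. Since $\sum_{i\ge j}1/(i\log^2i)\sim1/\log j$, we obtain
$$\zeta\ge\zeta^2+\nu/2.$$
This is impossible for $\nu>\frac12$.

For the converse, Remark 1 allows us to take $\nu=\frac12$. Define
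$$y(s)=\frac1{2s}+\frac1{2s\log s},\qquad \psi(t)=\frac a2t^2\big(1+y(\log t)\big)^2.$$
Direct differentiation shows that $\psi''$ is bounded for large $t$ and that
$$y'+y^2+\frac1{4s^2}=-\frac1{4s^2\log^2s}.$$
For $s=\log j$ we have $1/\log^2\psi(j)=1/(4s^2)+O(s^{-3})$. With $y,y'$ evaluated at $s$, it follows that
$$\begin{aligned}\psi(j+1)-\psi(j)-\ell(\psi(j))+aj&=aj\Big[y^2+(1+y)\Big(y'+\frac1{\log^2\psi(j)}\Big)\Big]+O(1)\\&=aj\Big[-\frac1{4s^2\log^2s}+O(s^{-3})\Big]+O(1).\end{aligned}$$
This is bounded above. So (2) holds with $R_j=e^{\psi(j)}$ for large $j$.

(ii) The right-hand side of (21) is increasing for large $R$. By Remark 1, it suffices to compare $H$ with the case $\nu=1$ if $A^2<8a$, and with the case $\nu=0$ if $A^2\ge8a$.

(iii) Assume (22) and let $u>w_0$. Summing (22) over the indices with $w_j\le u$, we get
$$u-w_0\le\sum_{j\ge0}\max\{0,\ell(u)+b-aj\}\le\frac{(\ell(u)+b+a)^2}{2a}.$$
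Since $\ell(u)+b>0$, this gives $\liminf_{u\to\infty}\ell(u)/\sqrt u\ge\sqrt{2a}$.

For the example, let $J_0=0$ and $J_k=k!$ for $k\ge1$. Define
$$w_0=0,\qquad w_{j+1}=w_j+a(J_{k+1}-j)\quad\text{for } J_k\le j<J_{k+1}.$$
Put $\ell=aJ_{k+1}$ on $[w_{J_k},w_{J_{k+1}})$ and $H=e^a$ on $[0,1)$. Then $w_j\to\infty$ and (22) holds with $b=0$, so $H$ is $q$-explosive. Moreover, $w_{J_{k+1}}\ge\frac a2(J_{k+1}-J_k)^2$. Letting $u\uparrow w_{J_{k+1}}$ and then $k\to\infty$ shows that the lower limit is at most $\sqrt{2a}$. ∎

Theorem 1, Proposition 1 and Remark 1 give the following thresholds.

**Corollary 1** *Let $\mu\in(0,\varphi/2)$, let $a=\log(2/\mu)$, and let $L$ be a growth function.*

(i) *If $L(R)=\exp(A\sqrt{\log R})$ for large $R$, with $A\ge0$, then EGRA converges on $\mathcal P(L)$ if and only if $A^2<8a$.*

(ii) *If $L$ has the form (21), then EGRA converges on $\mathcal P(L)$ if and only if $\nu>\frac12$.*

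(iii) *If $L(R)=(1+R)^p$ with $p>0$, then EGRA does not converge on $\mathcal P(L)$.*

**Remark 3** The criterion of Theorem 1 cannot be replaced by a pointwise upper bound on $L$. By Proposition 1(iii), EGRA converges on $\mathcal P(L)$ for a step function $L$ with arbitrarily high jumps, provided that each jump is followed by a sufficiently long flat part.

## 4 General stepsize rules

The divergence in Theorem 1 occurs because (8) may answer an arbitrarily long step by multiplying the stepsize by only about $\mu/2$. In this section we determine how much can be gained by changing (8) while keeping (7).

**Definition 2** A stepsize rule for (7) is *lagged* if, for each $n\ge0$, the number $\lambda_{n+1}>0$ is a deterministic function of $C$, the initial data, and the functions $f(x_i,\cdot)$ with $-1\le i\le n$. The rule has *floor* $\mu>0$ if, for every constant $L_0>0$, every run on a problem of $\mathcal P(L_0)$ satisfies
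$$\lambda_n\ge\min\{\lambda_0,\mu/L_0\}\qquad\text{for all } n\ge0. \tag{24}$$

**Remark 4** A lagged rule knows $x_{n+1}$ when it chooses $\lambda_{n+1}$. It may use unlimited memory and computation, and it may increase the stepsize. Rule (8) is lagged and has floor $\mu$; for this rule, (24) is the bound of [6, Sect. 3.1]. The rules of [1, 5, 9, 15] for variational inequalities are not lagged.

### 4.1 A limit for all lagged rules

**Theorem 2** *Let $\mu\in(0,1)$, let $H$ be $\mu$-explosive, and let $L$ be a growth function with $L(R)\ge RH(R)$ for all $R\ge0$. Then there is $R_0>0$ such that, for every lagged rule with floor $\mu$, every $\lambda_0>0$ and every $x_0$ with*
$$|x_0|\ge\max\{2R_0,16/\lambda_0\},$$
*the run of (7) from $x_0$ on $(P_L)$ satisfies $|x_n|\to\infty$.*

*Proof* By Lemma 2, there are $R_j>0$ such that
$$\Gamma_j=\frac{R_{j+1}}{R_j}\le\mu^jH(R_j),\qquad\sum_{j\ge0}\frac1{\Gamma_j}\le\frac14. \tag{25}$$
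Put $1/\Gamma_{-1}=0$ and
$$\Pi_n=\prod_{j=0}^{n-1}\Big(1-\frac1{\Gamma_{j-1}}\Big)\Big(1-\frac1{\Gamma_j}\Big)\ge\frac12.$$
We prove by induction that
$$|\bar x_n|\le|x_n|,\qquad |x_{j+1}|\ge\Gamma_j|x_j|\ \ (0\le j<n),\qquad \lambda_n|x_n|\ge16\mu^n\Pi_n. \tag{26}$$
The middle inequalities give $|x_n|\ge2R_n$, and hence the theorem.

For $n=0$, (26) holds by assumption. Assume it for $n$. By (18) and (25),
$$\lambda_nS_n\ge\tfrac14\lambda_n|x_n|H(R_n)\ge2\mu^nH(R_n)\ge2\Gamma_n.$$
Thus (19) proves the first two assertions for $n+1$, and it gives
$$|x_{n+1}|\ge(1-1/\Gamma_n)\,\lambda_nS_n|x_n|. \tag{27}$$

To bound $\lambda_{n+1}$, let $\tilde F$ be the piecewise linear interpolant of $F$ at the nodes $0,\pm|x_0|,\dots,\pm|x_n|$, with its outer pieces extended to infinity. Since $F$ is odd and is convex on $[0,\infty)$, the outer slope is the largest. For $n=0$ it equals $S_0$, and for $n\ge1$ it is at most $F(|x_n|)/(|x_n|-|x_{n-1}|)$. Hence all slopes of $\tilde F$ lie in $[L(0),L_0]$, where
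$$L_0=\frac{S_n}{1-1/\Gamma_{n-1}}.$$
The problem with bifunction $\tilde f(x,y)=\tilde F(x)(y-x)$ therefore belongs to $\mathcal P(L_0)$.

We have $\tilde f(x_i,\cdot)=f(x_i,\cdot)$ for $-1\le i\le n$. As the rule is lagged, its runs on $f$ and on $\tilde f$ produce the same iterates and stepsizes up to index $n+1$. So (24) applies to $\lambda_{n+1}$ with this $L_0$. Since $\lambda_0L_0\ge\lambda_0S_0\ge2\Gamma_0>\mu$, we obtain
$$\lambda_{n+1}\ge\frac{\mu}{L_0}=\frac{\mu(1-1/\Gamma_{n-1})}{S_n}.$$
Multiplying this inequality by (27) gives the last assertion of (26) for $n+1$. ∎

### 4.2 A rule that attains the limit

When $\|d_n\|$ is much larger than $\|d_{n-1}\|$, the term $\|d_n\|^2$ in the numerator of $\Lambda$ makes (8) underestimate the Lipschitz-type constant. We therefore test a second triple, in which the last step is shortened to the length of the previous one.

---

**Algorithm 2** (EGRA with a truncated test point)

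**Initialization:** As in Algorithm 1, with $\mu\in(0,\frac1{12})$.

**Iterative Steps:** For $n\ge0$, compute $\bar x_n$ and $x_{n+1}$ by (7). Put
$$z_n=\begin{cases}x_{n+1}&\text{if }\|d_n\|\le\|d_{n-1}\|,\\[2pt] x_n+\dfrac{\|d_{n-1}\|}{\|d_n\|}\,d_n&\text{otherwise,}\end{cases}$$
$$\lambda_{n+1}=\min\{\lambda_n,\ \mu\Lambda(x_{n-1},x_n,x_{n+1}),\ \mu\Lambda(x_{n-1},x_n,z_n)\}. \tag{28}$$

---

**Remark 5** Algorithm 2 solves one convex program per iteration. Beyond the values used by EGRA, it needs only $f(x_{n-1},z_n)$ and $f(x_n,z_n)$. Since $z_n\in[x_n,x_{n+1}]$, rule (28) satisfies (S1) and (S2). It is lagged and has floor $\mu$.

**Theorem 3** *Let $\mu\in(0,\frac1{12})$, let $H$ be a growth function that is not $\mu$-explosive, and let $L(R)=(1+R)H(R)$. Then Algorithm 2 converges on $\mathcal P(L)$. The convergence is $R$-linear on the strongly pseudomonotone problems of this class.*

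*Proof* After translating a solution $x^*$ to the origin, we may use $(1+\|x^*\|)H(R+\|x^*\|)$ in place of $H(R)$. By Remark 1, we may thus assume $x^*=0$. By Lemma 5(ii), it suffices to prove that $\{x_n\}$ is bounded.

We first show that, for $n\ge1$,
$$\|d_n\|\le\max\big\{\|d_{n-1}\|,\ \|e_n\|+\omega_n\|d_{n-1}\|\big\}. \tag{29}$$
If $\|d_n\|>\|d_{n-1}\|>0$, then (11) with $t=\|d_{n-1}\|/\|d_n\|$ and (28) give
$$\|d_{n-1}\|\big(\|d_n\|-\|e_n\|\big)\le\lambda_n\Delta(x_{n-1},x_n,z_n)\le\omega_n\|d_{n-1}\|^2.$$
If $d_{n-1}=0$, then $\Delta(x_{n-1},x_n,x_{n+1})=0$, and (11) with $t=1$ gives $\|d_n\|\le\|e_n\|$. This proves (29).

For $n\ge1$, put
$$W_n=\tfrac34\varphi^2\|\bar x_n\|^2+\tfrac75\|e_n\|^2+\tfrac3{20}\|d_{n-1}\|^2,\qquad U_n=\max\big\{\|d_{n-1}\|,\sqrt{W_n}\big\}.$$
We claim that
$$\omega_n\le\tfrac15\quad\Longrightarrow\quad U_{n+1}\le U_n. \tag{30}$$
Let $\omega_n\le\frac15$. By the Cauchy–Schwarz inequality,
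$$\big(\|e_n\|+\tfrac15\|d_{n-1}\|\big)^2\le\big(\tfrac57+\tfrac4{15}\big)W_n\le W_n,$$
so (29) gives $\|d_n\|\le U_n$. Next, multiply (10) with $y=0$ by $\frac34$. Using (9) and the bounds $\frac34\varphi\ge\frac65$ and $\frac75\varphi^{-2}\le\frac35$, we get
$$\begin{aligned}W_{n+1}-W_n&\le-\tfrac65Q_n+\tfrac3{10}\|d_n\|^2+\tfrac35\|d_n+e_n\|^2-\tfrac75\|e_n\|^2\\&=-\tfrac3{10}\|d_n\|^2-2\|e_n\|^2+\tfrac65(2\theta_n-1)\langle d_n,e_n\rangle.\end{aligned}$$
This is nonpositive, because $|2\theta_n-1|\le1$ and $(\frac65)^2<4\cdot\frac3{10}\cdot2$. Hence (30) holds.

The number $\sqrt{W_n}$ is a norm of the triple $(\bar x_n,e_n,d_{n-1})$. By (9),
$$(\bar x_{n+1},e_{n+1},d_n)=(\bar x_n,0,0)+(\varphi^{-2}e_n,\varphi^{-1}e_n,0)+(\varphi^{-2}d_n,\varphi^{-1}d_n,d_n).$$
Since $(\frac34+\frac75)\varphi^{-2}+\frac3{20}<1$, the triangle and Cauchy–Schwarz inequalities give
$$\sqrt{W_{n+1}}\le\tfrac{\sqrt3}{2}\varphi\|\bar x_n\|+\|e_n\|+\|d_n\|\le\sqrt{\tfrac{12}7W_n}+\|d_n\|.$$
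Consequently, for all $n\ge1$,
$$U_{n+1}\le\tfrac43U_n+\|d_n\|. \tag{31}$$

Now suppose that $\{x_n\}$ is unbounded. Put $N_n=2U_n$ and $Y_n=\lambda_nN_n$. Then $\|x_n\|,\|\bar x_n\|\le N_n$. As in the proof of Theorem 1, $\{N_n\}$ is positive and unbounded, and (17) holds. We verify the hypotheses of Lemma 3 with $q=\mu$.

If $G_n\le1$, then $Y_{n+1}\le Y_n$. Let $G_n>1$. By (30), $\omega_n>\frac15$. Since $\|e_n\|\le\frac67U_n$ and $\frac67+\omega_n>1$, inequality (29) gives $\|d_n\|\le(\frac67+\omega_n)U_n$. By (31),
$$G_n\le\tfrac43+\tfrac67+\omega_n<\tfrac{11}5+\omega_n<12\omega_n.$$
It follows that
$$\frac{Y_{n+1}}{Y_n}=\frac{\mu G_n}{\omega_n}\le\mu\Big(1+\frac{11}{5\omega_n}\Big)\le\min\Big\{12\mu,\ \mu\Big(1+\frac{27}{G_n}\Big)\Big\}.$$
Thus $\{Y_n\}$ is nonincreasing, and (a) holds with $\vartheta=12\mu<1$.

For (b), note that $L(R)\le L(1)+2RH(R)$ for all $R\ge0$. With $K_3=6(1+\lambda_0L(1))$, the estimates (31) and (12) give
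$$G_n\le6\big(1+\lambda_nL(N_n)\big)\le K_3+12\,Y_nH(N_n^*).$$
Let $N_{n+1}>N_n^*$. If $G_n\ge2K_3$, then $G_n\le24\,Y_nH(N_n^*)$. If $G_n<2K_3$, then $N_n>N_n^*/(2K_3)$, and (17) yields
$$Y_nH(N_n^*)\ge\frac{N_n^*}{1+N_n^*}\cdot\frac{\lambda_nL(N_n^*)}{2K_3}\ge\frac{N_1}{1+N_1}\cdot\frac{K_2}{2K_3}>0.$$
In both cases (b) holds with a constant independent of $n$. By Lemma 3, $H$ is $\mu$-explosive, a contradiction. ∎

**Corollary 2** *Let $H$ be a growth function, let $L(R)=(1+R)H(R)$, and let $\mu\in(0,\frac1{12})$. The following are equivalent:*

(i) *iteration (7) converges on $\mathcal P(L)$ for some lagged rule with floor $\mu$;*

(ii) *Algorithm 2 converges on $\mathcal P(L)$;*

(iii) *$H$ is not $\mu$-explosive.*

*If $H(R)=\exp(A\sqrt{\log R})$ for large $R$, with $A\ge0$, these statements hold exactly when $A^2<8\log(1/\mu)$.*

*Proof* Theorem 2 gives (i)⇒(iii), Theorem 3 gives (iii)⇒(ii), and Remark 5 gives (ii)⇒(i). The last assertion is Proposition 1(ii). ∎

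**Corollary 3** *Let $L(R)=(1+R)^p$. If $0\le p\le1$, then Algorithm 2 converges on $\mathcal P(L)$. If $p>1$, then no lagged rule with a positive floor makes (7) converge on $\mathcal P(L)$.*

*Proof* For $p\le1$, apply Theorem 3 with $H\equiv1$. For $p>1$, the function $H(R)=(1+R)^{p-1}$ is $\mu$-explosive for every $\mu\in(0,1)$, by Proposition 1(ii) and Remark 1. A rule with a given floor also has every smaller floor, so Theorem 2 applies. ∎

## 5 Illustrations

**Example 1** The minimization of $x^2/2+|x|^3/3$ is problem $(P_L)$ with $L(R)=1+2R$. By Proposition 1(ii) and Remark 1, this function is $q$-explosive for every $q\in(0,1)$. So for every $\mu\in(0,\varphi/2)$ and every $\lambda_0>0$, EGRA diverges from all sufficiently distant starting points. By Theorem 3 with $H\equiv2$, Algorithm 2 converges $R$-linearly from all initial data.

**Example 2** The minimization of $x^2/2+x^4/4$ is problem $(P_L)$ with $L(R)=1+3R^2$. Take $H(R)=\max\{1,3R\}$, $\mu=\frac14$, $R_0=8$ and $\Gamma_j=2^{j+3}$. Then $L(R)\ge RH(R)$ and $R_j\ge8^{j+1}$, so (25) holds. For $\lambda_0=1$ and $x_0=16$, the proof of Theorem 2 gives
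$$|x_n|\ge2R_n=2^{\,4+n(n+5)/2}\qquad(n\ge0)$$
for every lagged rule with floor $\frac14$. This includes EGRA with the value $\mu=0.45\varphi$ used in the experiments of [6].

## 6 Conclusions

We have characterized the growth of the Lipschitz-type constants under which the convergence theorems for EGRA remain true, for every $\mu\in(0,\varphi/2)$. On the scale $\exp(A\sqrt{\log R})$, the critical value is $A^2=8\log(2/\mu)$. Among lagged rules with floor $\mu<1/12$, the critical growth is $(1+R)\exp(\sqrt{8\log(1/\mu)\log R})$, and one additional test point suffices to reach this threshold.

For $1/12\le\mu<1$, the obstruction of Theorem 2 still holds, but we have not shown that any rule attains it. The obstruction does not apply to methods that examine $f(x_n,\cdot)$ before choosing $\lambda_n$, or to methods that reject steps.
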